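# Half-space mass off the affine hull: hyperbolic harmonicity and a sharp monotonicity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Half-space mass can score points outside the affine hull of the data, where half-space depth is zero. We ask what these scores are, and whether they fall as a point moves away from the data. We work with uniformly distributed directions, in the limit of infinitely many half-spaces. For every subsample size, we prove that the scores off a $k$-dimensional affine hull are the harmonic extension of the scores on it to hyperbolic space of dimension $k+1$. Without subsampling, we prove three further properties. (i) If $k\ge2$, then given the affine hull and the region size parameter $\lambda$, the scores on any open set off the hull determine the empirical distribution. (ii) Unless the mass is constant, some point gains mass when lifted off the affine hull. (iii) Above the convex hull, the mass decreases with height for all datasets if and only if $\lambda\ge\sqrt5$, whatever the dimension. Above the convex hull with its widths enlarged $\mu$ times, the exact condition is $\lambda^2\ge\mu^2+(\mu+1)^2$. With a fixed subsample size of at least three, no $\lambda$ gives this guarantee.

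**Keywords** Half-space mass · Data depth · Random projections · Hyperbolic Poisson kernel · Log-concavity

## 1 Introduction

> "Upward, not Northward." - Edwin A. Abbott, *Flatland* (1884)

A dataset of $n$ points in $d\ge n$ dimensions lies in a proper affine subspace, and a new observation from a density almost surely falls outside it. Half-space depth (Tukey 1975) gives all such observations the value zero, a degeneracy discussed by Dutta et al. (2011).

Half-space mass (Chen et al. 2015) averages over half-spaces instead of minimizing, and so continues to produce scores. Its authors call this *extension across dimension* and count it among the four properties of their method. It is the one property of the four for which they state no theorem. They support it with a plot for four collinear points, which suggests a ranking by closeness to the center.

This paper determines the extension. We are especially interested in *lifting* a point, that is, moving it perpendicularly off the affine hull. Lifting increases the distance to every data point, so an anomaly detector ought to find the lifted point less normal. We establish four properties.

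(i) The extension is a Poisson integral in hyperbolic space, with the distance from the affine hull as the vertical coordinate.

(ii) Without subsampling, and for non-collinear data, the extension loses no information about the empirical distribution.

(iii) Without subsampling, lifting increases the mass somewhere, for every dataset whose mass is not constant.

(iv) Without subsampling, lifting lowers the mass over the convex hull of every dataset exactly when $\lambda\ge\sqrt5$. We also find the exact threshold for each enlargement of the convex hull.

Property (iv) requires the most work. Individual directions can contribute with the wrong sign, and the range of the random split depends on the direction through the shape of the data. We use log-concavity to reduce the problem, in all dimensions at once, to an inequality for a convex function of one variable.

Section 2 gives the definitions. Section 3 states the results and Sect. 4 proves them. Section 5 relates them to other depths and to earlier work. Section 6 discusses parameter choice and limitations, and Sect. 7 concludes.

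## 2 Half-space mass

### 2.1 Definitions

The main notation is listed in Table 1.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $D$ | A dataset of $n$ points in $\mathbb R^d$, repetitions allowed |
| $S$ | A uniformly random subsample of size $\psi$, drawn without replacement |
| $A$, $k$ | The affine hull of $D$ and its dimension, $1\le k<d$ |
| $K$ | The convex hull of $D$ |
| $\lambda\ge1$ | The region size parameter |
| $z_g$ | The inner product $\langle z,g\rangle$ |
| $w_g$, $m_g$ | The length and midpoint of the range of $\{X_g:X\in S\}$ |
| $\varphi$, $\Phi$ | The standard normal density and distribution function |

We assume that $2\le\psi\le n$ and that no $\psi$ points of $D$ coincide. Thus $w_g>0$ for almost every $g$. The *sample version* is the case $\psi=n$, and the *computation-friendly version* is the case $\psi<n$.

Algorithms 1 and 2 of Chen et al. (2015) choose a subsample $S$, a random direction $g$, and a split point uniformly distributed in
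$$I_g=[\alpha_g,\beta_g]=[m_g-\lambda w_g/2,\ m_g+\lambda w_g/2].$$
A query receives the proportion of $S$ on its own side of the split. Let $[r]$ denote the point of $I_g$ nearest to $r$. The split separates $r$ from $X_g$ with probability $|[r]-X_g|/(\lambda w_g)$. The expected score of a query with projection $r$ is therefore
$$h_{S,g}(r)=1-\frac1{\lambda w_g\psi}\sum_{X\in S}\big|[r]-X_g\big|. \tag{1}$$

We take the direction to be uniform. Since $h_{S,cg}(cr)=h_{S,g}(r)$ for $c>0$, we may draw it from a standard Gaussian distribution.

**Definition 1** The half-space mass of $z\in\mathbb R^d$ is
$$HM(z|D)=E\,h_{S,g}(z_g),\qquad g\sim N(0,I_d).$$

This is the limit of the algorithms' output as the number of half-spaces grows.

We write $h$ for $h_{S,g}$ when no confusion can arise. It takes values in $[0,1]$, is piecewise linear, is constant on either side of $I_g$, and satisfies $|h'|\le1/(\lambda w_g)$. If $\bar X$ is the mean of $S$, then (1) gives
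$$h(\pm\infty)=\frac12\pm\frac{\bar X_g-m_g}{\lambda w_g},\qquad
h''=\frac1{\lambda w_g}\Big(\delta_{\alpha_g}+\delta_{\beta_g}-\frac2\psi\sum_{X\in S}\delta_{X_g}\Big), \tag{2}$$
where the second derivative is a signed measure.

### 2.2 Height and inversions

Place the origin in $A$ and identify $A$ with $\mathbb R^k$. Let a query $z$ have orthogonal projection $x\in A$ and *height* $y=\|z-x\|$. The projected data depend only on the component of the direction in $A$. Hence $HM(z|D)$ equals
$$U(x,y):=E\,h_{S,g}(x_g+y\xi), \tag{3}$$
where from now on $g\sim N(0,I_k)$, and $\xi\sim N(0,1)$ is independent of $(S,g)$. The function $f(x):=U(x,0)$ is the half-space mass computed within $A$. By dominated convergence, $U$ is continuous on $\mathbb R^k\times[0,\infty)$.

**Definition 2** There is an *inversion* at $x\in A$ if $U(x,y)>U(x,0)$ for some $y>0$.

For $\mu\ge1$, define
$$R_\mu=K+\tfrac{\mu-1}2(K-K).$$
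In each direction, the projection of $R_\mu$ has the same midpoint as that of $K$ and is $\mu$ times as long. Thus $R_1=K$, and in the sample version $R_\lambda$ projects onto $I_g$.

## 3 Properties of the extension

### 3.1 Hyperbolic harmonicity

**Theorem 1** *For every $\psi$ and $\lambda$, and all $x\in A$ and $y>0$,*
$$U(x,y)=\frac{\Gamma(k)}{\pi^{k/2}\Gamma(k/2)}\int_{\mathbb R^k}\left(\frac{y}{\|x-v\|^2+y^2}\right)^kf(v)\,dv. \tag{4}$$
*Consequently $U$ is real analytic for $y>0$, and*
$$y^2(\Delta_xU+\partial_y^2U)-(k-1)\,y\,\partial_yU=0. \tag{5}$$

The operator in (5) is the Laplace–Beltrami operator of the hyperbolic metric $(\|dx\|^2+dy^2)/y^2$. The data lie on the boundary at infinity of this space. For $k=1$, equation (5) is Laplace's equation, so the mass plotted in Fig. 3 of Chen et al. (2015) is, up to Monte Carlo error, an ordinary harmonic function on each side of the data line.

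**Corollary 1** *For every $\psi$ and $\lambda$, the following hold.*

*(a) If $f$ is not constant, then $HM(\cdot|D)$ has no local maximum or minimum outside $A$. In particular, every maximizer lies in $A$.*

*(b) If $f$ is nonincreasing along every ray in $A$ from a point $o$, then $HM(\cdot|D)$ is nonincreasing along every ray in $\mathbb R^d$ from $o$.*

*(c) There is a constant $c_0$ such that, for each fixed $x$, as $y\to\infty$,*
$$U(x,y)=\frac12+\frac{c_0+\langle v_\infty,x\rangle}{y}+o(1/y),\qquad
v_\infty=\sqrt{\frac2\pi}\,E\left[\frac{\bar X_g-m_g}{\lambda w_g}\,g\right].$$

Part (b) says that a center-outward ranking within $A$ is inherited by the whole space. Part (c) shows a limitation: when $v_\infty\ne0$, the ranking of fixed points lifted to a large common height is, to first order, linear.

### 3.2 No loss of information

**Theorem 2** *Let $\psi=n$ and $k\ge2$, and fix $A$ and $\lambda$. The values of $HM(\cdot|D)$ on any nonempty open subset of $\mathbb R^d\setminus A$ determine the empirical distribution of $D$.*

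### 3.3 Inversions are unavoidable

**Theorem 3** *Let $\psi=n$ and $\lambda\ge1$. If $k\ge2$, or if $k=1$ and $f$ is not constant, then there is an inversion at some $x\in A$.*

### 3.4 The monotonicity threshold

Although inversions cannot be removed, they can be kept away from the data.

**Theorem 4** *Fix $1\le k<d$, $\mu\ge1$ and $\lambda\ge1$. For the sample version, the following are equivalent.*

*(a) $\lambda^2\ge\mu^2+(\mu+1)^2$.*

*(b) For every dataset with a $k$-dimensional affine hull and every $x\in R_\mu$, the function $y\mapsto U(x,y)$ is strictly decreasing on $[0,\infty)$.*

*(c) No dataset with a $k$-dimensional affine hull has an inversion in $R_\mu$.*

*In particular, the threshold for the convex hull is $\lambda=\sqrt5$.*

### 3.5 Subsampling

Write $R_\mu(S)$ for the region $R_\mu$ constructed from a subsample $S$.

**Corollary 2** *Suppose $\lambda^2\ge\mu^2+(\mu+1)^2$. For $x\in A$, let $\delta(x)$ be the proportion of subsamples $S$ for which the orthogonal projection of $x$ onto the affine hull of $S$ lies outside $R_\mu(S)$. Then*
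$$U(x,y')\le U(x,y)+\delta(x)\qquad(0\le y<y').$$

No choice of $\lambda$ removes the error term for all datasets.

**Proposition 1** *Fix $\psi\ge2$ and $\lambda\ge1$ with $(\psi,\lambda)\ne(2,1)$. There is a collinear dataset for which the computation-friendly version has an inversion at a data point.*

## 4 Proofs

We use two published results besides standard facts about elliptic equations.

- **Prékopa's theorem** (Prékopa 1973). If $F(u,v)$ is log-concave on a product of Euclidean spaces, then $\int F(u,v)\,dv$ is log-concave in $u$.
- **Injectivity of the cosine transform** (Schneider 2014, Sect. 3.5). If $\nu$ is an even finite signed measure on the unit sphere and $\int|\langle v,\theta\rangle|\,\nu(d\theta)=0$ for all $v$, then $\nu=0$.

### 4.1 Proof of Theorem 1

Write $g=\|g\|\theta$. By (3) and scale invariance,
$$U(x,y)=E\,h_{S,\theta}\big(x_\theta+y\xi/\|g\|\big),$$
and $\xi/\|g\|$ is independent of $(S,\theta)$.

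Let $Z=g'/\chi$, where $g'\sim N(0,I_k)$ and $\chi^2$ is chi-square with $k$ degrees of freedom. Take $g'$, $\chi$ and $(S,\theta)$ to be independent. For every fixed unit vector $\theta$, the variable $Z_\theta$ has the same law as $\xi/\|g\|$. Therefore
$$U(x,y)=E\,h_{S,\theta}\big((x+yZ)_\theta\big)=E\,f(x+yZ). \tag{6}$$

The vector $\sqrt k\,Z$ has the multivariate Student distribution with $k$ degrees of freedom. So $Z$ has density
$$\frac{\Gamma(k)}{\pi^{k/2}\Gamma(k/2)}(1+\|v\|^2)^{-k},$$
and (6) becomes (4).

For each $v$, the kernel in (4) satisfies (5). Indeed, $y^k$ satisfies (5), and the kernel is its image under inversion in the unit sphere centered at $(v,0)$, which is a hyperbolic isometry. Since $f$ is bounded, we can differentiate under the integral to obtain (5) for $U$. Analyticity follows because (5) is elliptic with analytic coefficients. ∎

We record a consequence for collinear data in the sample version. Here $f$ is piecewise linear and $f'$ has compact support. Write $f''=\sum_Vj_V\delta_V$. In (6), $Z$ is standard Cauchy, so differentiation and integration by parts give
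$$\partial_yU(x,y)=\frac1\pi\int\frac{(r-x)f'(r)}{(r-x)^2+y^2}\,dr
=-\frac1{2\pi}\sum_Vj_V\log\big((x-V)^2+y^2\big). \tag{7}$$

### 4.2 Proof of Corollary 1

(a) A local extremum outside $A$ gives an interior local extremum of $U$. By the strong maximum principle and analyticity, $U$ is then constant. By continuity, so is $f$.

(b) By (6),
$$U\big(o+s(x-o),sy\big)=E\,f\big(o+s(x-o+yZ)\big).$$
For each value of $Z$, the integrand is nonincreasing in $s\ge0$.

(c) Since $h(-\infty)+h(+\infty)=1$,
$$h(r)=\frac12+\frac12\int\operatorname{sign}(r-s)h'(s)\,ds.$$
Substituting in (3) gives
$$y\Big(U(x,y)-\frac12\Big)=E\int y\Big(\Phi\Big(\frac{x_g-s}y\Big)-\frac12\Big)h'(s)\,ds
\ \longrightarrow\ \frac1{\sqrt{2\pi}}E\int(x_g-s)h'(s)\,ds.$$
Dominated convergence applies because $\int|h'|\le1$ and $|x_g-s|\le C\|g\|$ on $I_g$, with $C$ independent of $S$ and $g$. Finally, (2) gives $\int h'=2(\bar X_g-m_g)/(\lambda w_g)$. ∎

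### 4.3 Proof of Theorem 2

Let $\psi=n$ and $k\ge2$. For $V\in A$, let $p_V$ be the proportion of data points equal to $V$. If $V$ is a vertex of the polytope $R_\lambda$, let $C_V$ be the union of its normal cone and the negative of that cone. Otherwise let $C_V$ be empty. Define
$$j_V(g)=\frac{\mathbf 1\{g\in C_V\}-2p_V}{\lambda w_g}. \tag{8}$$

For a vertex $V$, both $C_V$ and its complement have positive measure. The normal cone has nonempty interior. Moreover, if $v$ points from $V$ into the interior of $R_\lambda$, then $C_V$ misses all unit vectors sufficiently close to $v^\perp$, and these exist since $k\ge2$.

**Lemma 1** *For $V,v\in\mathbb R^k$ and $y\ge0$,*
$$Q_V(v,y):=\lim_{\varepsilon\downarrow0}
\frac{U(V+\varepsilon v,\varepsilon y)+U(V-\varepsilon v,\varepsilon y)-2U(V,0)}\varepsilon
=E\big[j_V(g)\,|v_g+y\xi|\big].$$
*The function $Q_V(\cdot,0)$ determines $j_V$ almost everywhere.*

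*Proof* For almost every $g$, distinct points among $V$, the data and the vertices of $R_\lambda$ have distinct projections. By (2), the jump of $h'$ at $V_g$ is then $j_V(g)$.

Put $\eta=v_g+y\xi$. By the symmetry of $\xi$, the difference quotient is the expectation of
$$\frac{h(V_g+\varepsilon\eta)+h(V_g-\varepsilon\eta)-2h(V_g)}{\varepsilon}.$$
This tends to $j_V(g)|\eta|$ and is bounded in absolute value by $2|\eta|/(\lambda w_g)$. The bound is integrable, because $w_g$ is a norm in $g$ and $E\|g\|^{-1}<\infty$ for $k\ge2$.

The function $j_V$ is even and homogeneous of degree $-1$. Hence $Q_V(\cdot,0)$ is the cosine transform of its restriction to the unit sphere, and injectivity gives the last claim. ∎

The values of $HM(\cdot|D)$ on an open set outside $A$ determine $U$, by analyticity and continuity. By Lemma 1, they determine every $j_V$ almost everywhere.

By (8), $V$ is a data point exactly when $j_V<0$ on a set of positive measure. We thus recover the distinct data points, and with them $K$, $w_g$ and every $C_V$. Equation (8) then gives every $p_V$. ∎

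### 4.4 Proof of Theorem 3

First let $k=1$. The jumps $j_V$ in (7) sum to zero. They are not all zero, since $f$ is bounded and nonconstant. Choose $V$ with $j_V>0$. Then $\partial_yU(V,y)\to+\infty$ as $y\downarrow0$, so there is an inversion at $V$.

Now let $k\ge2$, and suppose that there is no inversion. By the definition of $Q_V$,
$$Q_V(v,1)\le Q_V(v,0)\qquad\text{for all }V,v. \tag{9}$$
Let $\mathcal V$ be the finite set of data points and vertices of $R_\lambda$. Almost every $g$ belongs to exactly two of the sets $C_V$, and the $p_V$ sum to one. Thus $\sum_{V\in\mathcal V}j_V=0$ almost everywhere. Both sides of (9) therefore sum to zero over $\mathcal V$, so equality holds in (9) for every $V\in\mathcal V$ and every $v$.

The function $s\mapsto E|s+\xi|$ is $1$-Lipschitz and has derivative zero at $0$. Dominated convergence gives
$$Q_V(\varepsilon v,1)-Q_V(0,1)=o(\varepsilon).$$
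By equality in (9), the left side is
$$Q_V(\varepsilon v,0)-Q_V(0,0)=\varepsilon Q_V(v,0).$$
Hence $Q_V(\cdot,0)=0$, and $j_V=0$ almost everywhere by Lemma 1. At a vertex $V$ this contradicts (8), because the indicator of $C_V$ is not almost everywhere constant. ∎

### 4.5 Two lemmas for Theorem 4

The first lemma removes the dimension from the problem.

**Lemma 2** *Let $W$ be a norm on $\mathbb R^k$, and let $\ell$ be a nonzero linear form with $|\ell|\le W$. Let $G$ be bounded and measurable on $\{(t,r):0\le t\le r\}$, and set $G(t,\infty)=0$. Suppose that*
$$\int_0^\infty G(t,\omega(t))\,dt\ge0$$
*for every convex nondecreasing $\omega:[0,\infty)\to[0,\infty]$ with $\omega(t)\ge t$ for which the integral converges absolutely. Then $E\,G(|\ell(g)|,W(g))\ge0$.*

*Proof* Let $\gamma$ be the density of $\ell(g)$. Choose $v\perp\ker\ell$ with $\ell(v)=1$. Let $\zeta$ be standard Gaussian on $\ker\ell$, with $\zeta=0$ if $k=1$. Define
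$$M(t,r)=\gamma(t)\,P\big(W(tv+\zeta)\le r\big).$$
The set $\{(t,r,\zeta):W(tv+\zeta)\le r\}$ is convex, so $M$ is log-concave in $(t,r)$ by Prékopa's theorem. It is also even in $t$, nondecreasing in $r$, and zero for $r<|t|$.

For $u>0$, put
$$\omega_u(t)=\inf\{r:M(t,r)>u\},\qquad\inf\emptyset=\infty.$$
Since $\{M>u\}$ is convex, $\omega_u$ is convex. It is even, hence nondecreasing on $[0,\infty)$, and it satisfies $\omega_u(t)\ge|t|$.

For fixed $t$, the map $u\mapsto\omega_u(t)$ on $(0,\gamma(t))$ is a rescaled quantile function of $W(g)$ given $\ell(g)=t$. For $u\ge\gamma(t)$ it is infinite. Consequently
$$E\,G(|\ell(g)|,W(g))=2\int_0^\infty\!\!\int_0^\infty G(t,\omega_u(t))\,dt\,du.$$
The double integral converges absolutely because $G$ is bounded and $\gamma$ is integrable. Almost every inner integral is therefore nonnegative. ∎

For $q>0$ and $0\le t\le r$, define
$$B(t,r)=2\cdot\mathbf 1\{t<1\}-\mathbf 1\{t+qr<1\}-\mathbf 1\{r<1+q,\ qr<1+t\}. \tag{10}$$
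Set $G(t,r)=B(t,r)/r$, with $G(0,0)=0$ and $G(t,\infty)=0$. Since $B$ vanishes for $r<1/(1+q)$, the function $G$ is bounded.

**Lemma 3** *Suppose $0<q\le e-1$. For every convex nondecreasing $\omega:[0,\infty)\to[0,\infty]$ with $\omega(t)\ge t$,*
$$\int_0^\infty G(t,\omega(t))\,dt\ge0.$$

*Proof* The integrand is nonnegative on $(0,1)$. On $(1,\infty)$ it equals $-1/\omega(t)$ on the set
$$T=\{t>1:\omega(t)<1+q,\ q\omega(t)<1+t\}\subset(1,1+q),$$
and vanishes elsewhere. We must show that $P\ge N$, where
$$P=\int_0^1G(t,\omega(t))\,dt,\qquad N=\int_T\frac{dt}{\omega(t)}\le\log(1+q).$$
We may assume that $T$ is nonempty. Then $\omega$ is finite and continuous on $[0,1]$, and $a:=\omega(1)$ lies in $[1,1+q)$.

*Case 1: $q\omega(0)<1$.* There is a unique $t_0\in(0,1)$ with $t_0+q\omega(t_0)=1$. Put $\rho=a/\omega(t_0)\ge1$, and let $L$ be the affine function agreeing with $\omega$ at $t_0$ and $1$. Its slope is
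$$\sigma=\frac{a-\omega(t_0)}{1-t_0}=\frac{\rho-1}q.$$
On $(t_0,1)$ we have $B(t,\omega(t))\ge1$ and $\omega\le L$. Hence
$$P\ge\int_{t_0}^1\frac{dt}{L(t)}=\frac{q\log\rho}{\rho-1},$$
where the last expression means $q$ if $\rho=1$.

The function $\log\rho/(\rho-1)$ is decreasing. So if $\rho\le1+q$, then $P\ge\log(1+q)\ge N$.

If $\rho>1+q$, we use that $\omega\ge L$ on $[1,\infty)$, by convexity. This gives
$$N\le\int_{\{t>1:\,L(t)<1+q\}}\frac{dt}{L(t)}
=\frac1\sigma\log\frac{1+q}a\le\frac{\log\rho}\sigma\le P.$$

*Case 2: $q\omega(0)\ge1$.* The second indicator in (10) now vanishes along the graph of $\omega$. Thus $B(t,\omega(t))\ge1$ on $(0,1)$, and $P\ge1/a$. Also $N\le q/a$. This settles the case $q\le1$.

Let $q>1$ and put $u=\max\{1,qa/2\}$. Consider $t\in(0,1)$. If $q\omega(t)\ge1+t$, then $B(t,\omega(t))=2$ and the integrand is at least $2/a$. Otherwise the integrand is at least $1/\omega(t)>q/(1+t)$. In either event it is at least
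$$\frac{\min\{q,2/a\}}{1+t}=\frac q{u(1+t)}.$$
Since $2^q\ge1+q$ for $q\ge1$,
$$P\ge\frac{q\log2}u\ge\frac{\log(1+q)}u.$$

Every $t\in T$ satisfies $t>\max\{1,qa-1\}=2u-1$. We have $\log(2u-1)\ge\log u\ge1-1/u$ and $\log(1+q)\le1$. Therefore
$$N\le\log(1+q)-\log(2u-1)\le\log(1+q)-\Big(1-\frac1u\Big)\le\frac{\log(1+q)}u\le P.$$
∎

### 4.6 Proof of Theorem 4

**(a) implies (b).** Fix $x\in R_\mu$ and $y>0$. Gaussian integration by parts gives
$$\partial_yE_\xi h(x_g+y\xi)=\int\varphi\Big(\frac{r-x_g}y\Big)h''(dr).$$
The left side is bounded by an absolute constant times $1/y$, as one sees by differentiating the Gaussian density and using $0\le h\le1$. We may therefore differentiate (3) under the expectation. By (2),
$$-\lambda\,\partial_yU(x,y)=\frac1n\sum_{X\in D}E\,\frac1{w_g}
\left[2\varphi\Big(\frac{|x_g-X_g|}y\Big)-\varphi\Big(\frac{x_g-\alpha_g}y\Big)-\varphi\Big(\frac{\beta_g-x_g}y\Big)\right]. \tag{11}$$

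We show that each expectation in (11) is nonnegative. Since $\mu<\lambda$, we have $x_g\in I_g$. Increasing $\lambda$ increases both $x_g-\alpha_g$ and $\beta_g-x_g$, and so increases the bracket. It is thus enough to treat $\lambda^2=\mu^2+(\mu+1)^2$. In this case put
$$q=\frac{\lambda-1}{\mu+1}.$$
Then $0<q<\sqrt2<e-1$, and
$$\frac{\lambda-\mu}{\mu+1}=\frac{\mu+1}{\lambda+\mu}=\frac1{1+q}. \tag{12}$$

For $s\ge0$ we have $\varphi(s/y)=\int_0^\infty\mathbf 1\{s<ry\}\,r\varphi(r)\,dr$. Hence it suffices to prove, for every $c>0$ and $X\in D$, that
$$E\,\frac{2\cdot\mathbf 1\{|x_g-X_g|<c\}-\mathbf 1\{x_g-\alpha_g<c\}-\mathbf 1\{\beta_g-x_g<c\}}{w_g}\ge0. \tag{13}$$
The interchange of integrals is valid. The numerator vanishes when $\lambda w_g<c$, so the quotient is bounded in absolute value by $2\lambda/c$. With $c=ry$, this bound is integrable against $r\varphi(r)\,dr$.

Define
$$\ell(g)=\frac{x_g-X_g}c,\qquad W(g)=\frac{(\mu+1)w_g}{2c}.$$
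The function $W$ is a norm, because $K$ has nonempty interior in $A$. Also $|\ell|\le W$, because $|x_g-m_g|\le\mu w_g/2$ and $|X_g-m_g|\le w_g/2$.

Suppose $x_g\ge X_g$; the other case follows by exchanging the endpoints of $I_g$. Both endpoints are at distance at least $(\lambda-1)w_g/2=cqW$ from $X_g$. Moreover, $\beta_g-x_g\ge(\lambda-\mu)w_g/2$. Using (12), we obtain
$$\frac{x_g-\alpha_g}c\ge|\ell|+qW,\qquad
\frac{\beta_g-x_g}c\ge\max\Big\{\frac W{1+q},\ qW-|\ell|\Big\}.$$
The numerator in (13) is therefore at least $B(|\ell(g)|,W(g))$.

If $\ell=0$, this is nonnegative. Otherwise Lemmas 2 and 3 give
$$E\,\frac{B(|\ell(g)|,W(g))}{W(g)}\ge0.$$
Since $W$ is a positive multiple of $w_g$, inequality (13) follows. Thus $U(x,\cdot)$ is nonincreasing.

For strictness, (1) and $\lambda>\mu+1$ give
$$U(x,0)\ge1-\frac{\mu+1}{2\lambda}>\frac12.$$
By Corollary 1(c), $U(x,y)\to1/2$. So $U(x,\cdot)$ is nonconstant, nonincreasing, continuous on $[0,\infty)$ and analytic on $(0,\infty)$. It is therefore strictly decreasing.

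**(b) implies (c).** This is immediate.

**(c) implies (a).** Suppose that (a) fails. As $\mu^2-\lambda^2<(\mu+1)^2$ always holds, we have
$$|\lambda^2-\mu^2|<(\mu+1)^2. \tag{14}$$

Take $n-1$ points at $0$ and one point at $1$ on a line, and let $x=(\mu+1)/2$. Integrate (7) over $(0,y)$, using the jumps in (2). Since the logarithmic singularities are integrable, as $n\to\infty$,
$$U(x,y)-U(x,0)\longrightarrow\frac1{2\pi\lambda}\int_0^y
\log\frac{\big((\mu+1)^2+4s^2\big)^2}{\big((\lambda+\mu)^2+4s^2\big)\big((\lambda-\mu)^2+4s^2\big)}\,ds.$$
By (14), the integrand is positive for small $s>0$. Fix a small $y$ and then $n>k$ large enough that $U(x,y)>U(x,0)$.

To obtain a $k$-dimensional example, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, with the line spanned by $\mathbf e_1$. Move $k-1$ of the copies of $0$ to $\eta\mathbf e_2,\dots,\eta\mathbf e_k$. By (1) and dominated convergence, the masses of $x\mathbf e_1$ and $x\mathbf e_1+y\mathbf e_{k+1}$ are continuous at $\eta=0$. The strict inequality therefore persists for small $\eta>0$. Finally,
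$$x\mathbf e_1=\mathbf e_1+\tfrac{\mu-1}2(\mathbf e_1-0)\in R_\mu,$$
so (c) fails. ∎

### 4.7 Proofs of Corollary 2 and Proposition 1

*Corollary 2.* The mass is the average of the sample versions built from the subsamples. Let $x^S$ be the orthogonal projection of $x$ onto the affine hull of $S$. A query at height $y$ above $x$ also projects to $x^S$. Its height over that hull is $(y^2+\|x-x^S\|^2)^{1/2}$, which increases with $y$.

If $x^S\in R_\mu(S)$, the contribution of $S$ decreases, by Theorem 4. Otherwise it increases by at most one. ∎

*Proposition 1.* Let $S$ consist of $\psi$ independent uniform points in $[-1,1]$. Write $h_S$, $w$ and $m$ for $h_{S,g}$, $w_g$ and $m_g$ at $g=1$. Put $f^*=E\,h_S$, and let $U^*$ be its Poisson integral (4). By symmetry and (2), $f^*=1/2$ outside $[-\lambda,\lambda]$.

Integration by parts and (1) give
$$\int\Big(f^*-\frac12\Big)=-E\int r\,h_S'(r)\,dr
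=E\,\frac1{\lambda w}\Big(m^2+\frac{\lambda^2w^2}4-\frac1\psi\sum_{X\in S}X^2\Big).$$
Given the two extremes of $S$, the other points are uniform between them. The conditional mean of $\psi^{-1}\sum X^2$ is thus $m^2+w^2\big(\frac1{12}+\frac1{3\psi}\big)$, and
$$\int\Big(f^*-\frac12\Big)=\frac{Ew}\lambda\Big(\frac{\lambda^2}4-\frac1{12}-\frac1{3\psi}\Big)>0.$$

Let $x=\lambda+1$. As $y\to\infty$, the quantity $y\,(U^*(x,y)-1/2)$ tends to $\pi^{-1}\int(f^*-1/2)$. Hence $U^*(x,y_0)>1/2=U^*(x,0)$ for some $y_0$.

Let $D_n$ consist of $x$ and $n-1$ equally spaced points running from $-1$ to $1$. A random subsample of $D_n$ converges in distribution to $S$. The mass computed from a subsample is bounded, and is continuous at every subsample whose points are not all equal. The masses at heights $0$ and $y_0$ above $x$ therefore converge to $U^*(x,0)$ and $U^*(x,y_0)$. For large $n$, there is an inversion at the data point $x$. ∎

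## 5 Relation to other data depth methods

Table 2 compares four methods outside the affine hull.

**Table 2** Behavior outside the affine hull, without subsampling

| Method | Values outside $A$ | Effect of lifting |
|---|---|---|
| Half-space depth | Zero | All positive heights are tied |
| $L_2$ depth (Mosler 2013) | A decreasing function of the mean distance to the data | Always strictly lowers the depth |
| Integrated rank-weighted depth | The Poisson integral (4) | Averages the depth within $A$ |
| Half-space mass | The Poisson integral (4) | Lowers the mass over $K$ for all datasets iff $\lambda\ge\sqrt5$ |

The proof of (4) and (5) uses only that the univariate score is bounded, measurable, computed from the projected data, and invariant under translation and positive scaling. These two formulas therefore also hold, with uniform directions, for the integrated dual depth of Cuevas and Fraiman (2009) and the integrated rank-weighted depth of Ramsay et al. (2019). For the affine-invariant variant of the latter, Staerman et al. (2021) handle a singular covariance matrix by first projecting to a lower dimension.

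The closest earlier work is Sect. 3.4 of Chen et al. (2015), where the extension is observed. Corollary 1(b) gives a precise sense in which it preserves center-outward ranking. Theorem 3 shows that, unlike $L_2$ depth, it can prefer a point that is farther from every observation. We know of no earlier formula or monotonicity criterion for this extension.

The analytic ingredients are classical. The kernel in (4) is the Poisson kernel of real hyperbolic space (see Stoll 2016; Byczkowski et al. 2007). As a probability density, it is the conformal Cauchy law studied by Letac (1986). Malmheden's theorem, revisited by Agranovsky et al. (2009), is another instance in which averaging one-dimensional constructions produces a harmonic function. Lemma 2 is a level-set argument based on Prékopa's theorem, in the tradition of Anderson (1955).

## 6 Discussion

**Choosing $\lambda$.** Chen et al. (2015) use $\lambda=1$ by default, and $\lambda=1.6$ or $3$ for clustering. Only the last value meets the threshold of Theorem 4. In the sample version, $\lambda=3$ excludes inversions from $R_\mu$ for all $\mu\le(\sqrt{17}-1)/2\approx1.56$.

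At the default value, inversions can be large. With $n-1$ points at $0$ and one at $1$, the isolated point has mass $1/n$. Lifting it makes its mass tend to $1/2$. A large deviation in a feature that was constant in the training data can thus raise the score of an anomaly substantially.

**Full-dimensional data.** If $\psi\le d$, every subsample spans a proper affine subspace even when $D$ does not. Theorems 1 and 4 then apply separately to each subsample's contribution. The inequality $\psi\le d$ holds for five of the nine anomaly detection benchmarks in Chen et al. (2015), where $\psi=10$.

**Limitations.** Our results concern the expected score. An implementation with finitely many half-spaces is piecewise constant and need not be monotone in height. We also do not determine when $f$ decreases along all rays from its maximizer. Corollary 1(b) reduces the corresponding question in $\mathbb R^d$ to this question within $A$.

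## 7 Conclusions

This paper makes three contributions.

First, it identifies the extension of half-space mass across dimension as a hyperbolic Poisson integral, for every subsample size.

Second, for the sample version on non-collinear data, it shows that the extension determines the empirical distribution and always contains an inversion.

Third, it finds the exact region size that excludes inversions of the sample version from $R_\mu$ for all datasets. The condition is $\lambda^2\ge\mu^2+(\mu+1)^2$ in every dimension, which is $\lambda\ge\sqrt5$ for the convex hull.
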